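# RIGIDITY OF LEARNING WITH SMOOTHING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Changizi's smoothing criteria without a threshold accept a hypothesis if its prediction at $x$ is the true value at some argument within $\epsilon(x)$ of $x$. Under inclusion these criteria form a countable partial order. It is asked how much of a criterion can be recovered from this order alone. The inclusions are first characterized, which settles a problem left open by Changizi. The automorphism group of the order is then shown to be $\mathbb Z$, acting by translation of the radius, and the definable relations are shown to be exactly the arithmetical relations invariant under translation. For the order below a single criterion there is a sharp dichotomy. Apart from the least and greatest criteria, that order is rigid if the effective radius eventually dominates some iterated logarithm, and it has $2^{\aleph_0}$ automorphisms otherwise. In the rigid case its isomorphism type determines the criterion up to translation.

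*Keywords:* inductive inference, smoothing, order type, automorphisms, definability, iterated logarithms.

## 1. Introduction

Changizi [3] introduced two kinds of imprecise learning. Under $EX^\delta$, a prediction may miss the true value by $\delta(x)$. Under smoothing, it may be the true value at a nearby argument. For smoothing without a threshold, which is the version that applies to languages, three things are missing.

1. No necessary and sufficient condition has been given for one criterion to contain another.

2. The order type of the criteria has not been compared with that of the hierarchy $\Delta$ of the criteria $EX^\delta$.

3. It does not seem to have been asked whether the order determines the criteria that occupy it.

The third is the subject of this paper. The first two are settled on the way.

### 1.1. Criteria without Their Definitions

Suppose the criteria are presented as unlabeled points, and one is told only which are more powerful than which. Can the definitions be reconstructed?

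For $\Delta$ they cannot. Every recursive permutation of the arguments induces an automorphism, and there are continuum many others. For smoothing there is one evident obstacle: finitely many arguments never affect learning power, so shifting all radii by a fixed amount preserves every inclusion. It is proved here that this is the only obstacle. Comparisons of learning power determine the distances between arguments, the difference between left and right, and every criterion, up to one common shift.

### 1.2. Wide vs. Narrow Radii

Suppose next that only the criteria below a given one are presented. The outcome now depends on the growth of its radius. With radius $\log\log x$, the weaker criteria form a rigid order, and this order determines the criterion up to a shift. With radius $\log^*x$, they form an order with continuum many automorphisms.

The boundary lies exactly at the iterated logarithms. Informally, the order can directly compare lengths no greater than the radius. A few more quantifiers increase the comparable length exponentially, and a count of types shows that nothing faster than a tower of exponentials is possible. Rigidity results when a tower of fixed height lifts the radius at $x$ above $x$. The precise statement is Theorem 2.

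### 1.3. Earlier Work

Changizi proves that constant radii give a strict hierarchy and that a larger radius need not give more power [3, Theorems 5 and 6]. He also shows that $\Delta$ is a dense, incomplete lattice [3, Theorem 7]. The closest recent work is that of Cipriani, Ritter and San Mauro [4]. They order tolerance relations on r.e. sets by learning power and study meets, joins, atoms, chains and antichains. Their tolerances are equivalence relations, which smoothing is not.

Several methods are borrowed. Proving rigidity by defining a copy of arithmetic, and then a map from indices to elements, is the biinterpretability strategy of Harrington, Slaman and Woodin; see [11]. Lemma 1 and Theorem 3 use effective forms of the method of Feferman and Vaught [6]. The recovery of coordinates in Lemma 1 parallels that of De Bondt, Farah and Vignati [5]. Measuring exponentially longer intervals with shorter ones goes back to Meyer and Stockmeyer [12], and slowly growing functions were used to obtain undecidable monadic theories by Thomas [13].

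For quotients by finite differences that include nonrecursive objects, rigidity commonly depends on axioms beyond ZFC [5]. Even the distinction between left and right can depend on them [1]. No such axioms are needed here.

## 2. Preliminaries

### 2.1. Notation

$\omega$ is the set of natural numbers, $R$ the set of total recursive functions, and $\langle\phi_e\rangle_{e\in\omega}$ an acceptable programming system. "Almost all" means all but finitely many. The relations $\le^*$ and $=^*$ are $\le$ and $=$ at almost all arguments. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. Let $T(n)=n(n+1)/2$.

Formulas are first-order formulas in the language of partial orders, and *definable* means definable without parameters. An order is *rigid* if its only automorphism is the identity. *True arithmetic* is the theory of $(\omega,+,\times)$.

### 2.2. Identification with Smoothing

An inductive inference machine (IIM) reads the graph of a total function and from time to time outputs a program [2,7]. It may wait before making its first conjecture. A bound $b\in\omega\cup\{*\}$ on mind changes is fixed throughout, where $*$ allows any finite number.

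**Definition 1** Let $\epsilon\in R$.

(a) A total function $g$ is *$\epsilon$-smooth* to $f$ iff for every $x$ there is $y\in\omega$ with $|x-y|\le\epsilon(x)$ and $g(x)=f(y)$.

(b) $S(\epsilon)$ is the collection of classes of total functions for which some IIM, on each $f$ in the class, converges with at most $b$ mind changes to a program for a function $\epsilon$-smooth to $f$.

(c) $\mathbf S=\{S(\epsilon)\mid\epsilon\in R\}$, ordered by inclusion. The *cone* of $C\in\mathbf S$ is $\{D\in\mathbf S\mid D\subseteq C\}$.

In the notation of [3], $S(\epsilon)$ is $(\epsilon,\lambda x[*])EX_b$. A threshold that is finite at only finitely many arguments gives the same criterion, since those values can be patched. The criterion $\top=S(\lambda x[x])$ contains every class, because the constant $f(0)$ is always acceptable.

## 3. $(\epsilon,*)EX$

A precise prediction at one argument is also an imprecise prediction at its neighbors. The next definition takes this into account.

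**Definition 2** A *path* is a function $\rho:\omega\to\omega$ with $|\rho(x+1)-\rho(x)|\le1$ for all $x$. The *effective radius* of $\epsilon\in R$ is
$$\hat\epsilon(x)=\min_{y\in\omega}\big(\epsilon(y)+|x-y|\big).$$

This is the usual Lipschitz envelope, the greatest path below $\epsilon$. It is recursive, since only $y$ within $\epsilon(x)$ of $x$ matter.

**Theorem 1** *$S(\epsilon_1)\subseteq S(\epsilon_2)$ iff there is $N\in\omega$ such that*
$$\epsilon_2(x)\ge\min(\hat\epsilon_1(x),\,x-N)\quad\text{for all }x.$$
*Every failure of inclusion is witnessed by a class of recursive $\{0,1\}$-valued functions.*

**Proof.** ($\Leftarrow$) Given an IIM for $\epsilon_1$, wait for $f(0),\dots,f(N)$ and replace each conjecture $p$ by the following program. On input $x$, if $\epsilon_2(x)\ge x-N$, output $f(\min(x,N))$. Otherwise find $y$ with $\epsilon_1(y)+|x-y|\le\epsilon_2(x)$ and output $\phi_p(y)$. If $\phi_p$ is $\epsilon_1$-smooth to $f$, the new function is $\epsilon_2$-smooth to $f$. No mind changes are added.

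($\Rightarrow$) Suppose there is no such $N$. A search then gives a recursive sequence $x_0,x_1,\dots$ with $\epsilon_2(x_i)<\hat\epsilon_1(x_i)$, such that the intervals
$$J_i=[x_i-\epsilon_2(x_i),\,x_i+\epsilon_2(x_i)]$$
satisfy $\min J_0>0$ and $\min J_{i+1}>\max J_i+1$. For recursive $\alpha:\omega\to\{0,1\}$, let $f_\alpha$ equal $\alpha(i)$ on $J_i$ and $0$ elsewhere.

No interval $[y-\epsilon_1(y),y+\epsilon_1(y)]\cap\omega$ lies inside a $J_i$, for that would give $\hat\epsilon_1(x_i)\le\epsilon_2(x_i)$. Each such interval therefore has a point outside all the $J_i$. So the zero function is $\epsilon_1$-smooth to every $f_\alpha$, and the class of the $f_\alpha$ is in $S(\epsilon_1)$.

If $g$ is $\epsilon_2$-smooth to $f_\alpha$, then $g(x_i)=\alpha(i)$ for all $i$. An IIM placing this class in $S(\epsilon_2)$ would thus yield one that identifies all recursive $\{0,1\}$-valued functions in the limit. There is no such machine [7]. □

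It follows that the order $\mathbf S$ does not depend on $b$. It is also unchanged if only two-valued targets, or only recursive targets, are admitted.

For a path $\rho$ the function $x-\rho(x)$ is nondecreasing. Call $\rho$ *proper* if it is recursive and $x-\rho(x)\to\infty$. Let $L$ be the set of proper paths modulo $=^*$, ordered by $\le^*$. It is a lattice under pointwise minimum and maximum.

**Corollary 1** *$S(\epsilon)=S(\hat\epsilon)$, and $\rho\mapsto S(\rho)$ is an isomorphism of $L$ onto $\mathbf S-\{\top\}$.*

**Proof.** The equality follows from Theorem 1, because $\hat\epsilon\le\epsilon$ and a path is its own effective radius. If $x-\hat\epsilon(x)$ is bounded, Theorem 1 gives $S(\epsilon)=\top$. If $\rho_2$ is proper and $\rho_1$ is a recursive path, the condition of Theorem 1 is equivalent to $\rho_1\le^*\rho_2$. This fails for $\rho_1=\lambda x[x]$, so $S(\rho_2)\ne\top$. □

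**Definition 3** (a) For $t\in\mathbb Z$, let $\rho^t(x)=\rho(\max(0,x-t))$. *Translation by $t$* is the automorphism of $\mathbf S$ that fixes $\top$ and sends $S(\rho)$ to $S(\rho^t)$ for proper $\rho$.

(b) A proper path $\beta$ is *wide* iff there is $k$ such that $\exp_k(\beta(x))\ge x$ for almost all $x$. Otherwise it is *narrow*.

## 4. Definability

Throughout this section $\beta$ is either a proper path tending to infinity or the constant $\infty$. Let $L_\beta=\{\rho\in L\mid\rho\le^*\beta\}$, so that $L_\infty=L$. Representatives are taken to be below $\beta$ everywhere. Put
$$F(x)=\min_{y\ge x}\beta(y),\qquad F_k(x)=\exp_k(F(x)).$$
These functions are nondecreasing and tend to infinity. None of the formulas constructed below depends on $\beta$.

### 4.1. Finite Intervals

A single interval is invisible modulo finite differences. The first lemma shows that the order can nevertheless describe what happens on intervals arbitrarily far out.

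For coinfinite $Z\subseteq\omega$, let $\beta_Z(x)=\min(\beta(x),\operatorname{dist}(x,\omega-Z))$. This is the greatest path below $\beta$ that vanishes outside $Z$. For a finite interval $I$, let $A(I)$ be the finite lattice of paths below $\beta_I$, and write $\rho_I=\rho\wedge\beta_I$. Call a nonempty finite interval $I$ *admissible* if $0\notin I$, $F(\min I)\ge9$ and $\operatorname{card}(I)\ne2$.

**Definition 4** A formula $\theta$ *recurs* at a tuple $\bar\rho$ from $L_\beta$ iff $A(I)\models\theta(\bar\rho_I)$ for admissible intervals $I$ with arbitrarily large $\min I$.

**Lemma 1** *For each $\theta$, the set of tuples at which $\theta$ recurs is definable in $L_\beta$.*

**Proof.** Call $\zeta$ a *screen* if it is nonzero and, for some nonzero $\rho$, it is the greatest element whose meet with $\rho$ is $0$. This is a definable property. Taking $Z$ to be the zero set of $\rho$ shows that the screens are exactly the $\beta_Z$ with $Z$ recursive, infinite and coinfinite.

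The *blocks* of $\zeta=\beta_Z$ are the maximal intervals of $Z$, except that a two-element interval is counted as two one-element blocks. Almost all blocks are admissible. Restriction to the blocks identifies the lattice $[0,\zeta]$ with the recursive members of $\prod_I A(I)$, modulo finite differences.

For an admissible block $I$, the only complemented elements of $A(I)$ are $0$ and $\beta_I$. This is clear if $\operatorname{card}(I)=1$. Otherwise suppose $\sigma\vee\tau=\beta_I$ and $\sigma\wedge\tau=0$. At each interior $c\in I$, one of $\sigma,\tau$ is at least $2$, and so is positive at $c-1,c,c+1$. Successive triples overlap. Hence the same one is positive throughout $I$, and the other is $0$.

The nonzero complemented elements of $[0,\zeta]$ are therefore the screens obtained by keeping an infinite recursive set of blocks. Call them the *subscreens* of $\zeta$.

By induction on $\theta$, there is a formula $\theta^\sharp(\zeta,\bar\rho)$ which says of a screen $\zeta$ that $A(I)\models\theta(\bar\rho_I)$ for almost all of its blocks $I$.

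- For $\rho\le\sigma$, use $\rho\wedge\zeta\le\sigma$.
- For a conjunction, use the conjunction.
- For $\neg\theta$, say that no subscreen satisfies $\theta^\sharp$. This is correct because the set of blocks satisfying $\theta$ is recursive.
- For $\exists\sigma\,\theta$, use $\exists\sigma\,\theta^\sharp$. Witnesses in the finite lattices can be found by search and combined into one recursive path below $\zeta$.

If $\theta$ recurs, a search gives an infinite increasing sequence of disjoint, nonadjacent admissible intervals satisfying it. These are the blocks of a screen. So $\theta$ recurs iff some screen satisfies $\theta^\sharp$. □

Some geometry is now defined inside $A(I)$, for admissible $I$. The *tent* with center $c$ and height $h\ge1$ is $\lambda x[\max(0,h-|x-c|)]$. It lies below a path $\rho$ iff $\rho(c)\ge h$. Hence the tents in $A(I)$ are exactly its join-irreducible elements. The atoms are the tents of height $1$, and they are identified with the members of $I$. The tents of height $2$ are the tents above exactly three atoms.

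A *point* is an atom below at least two tents of height $2$. If $\operatorname{card}(I)\ge4$, the points are the interior members of $I$; otherwise there are none. Two distinct points are adjacent integers iff two tents of height $2$ lie above both. Every set of points is the set of points below some element of $A(I)$. Formulas may therefore use adjacency and quantify over sets of points.

In particular, the following notions are definable.

- A *segment* is a nonempty connected set of points. It has two *ends*, which coincide if it is a single point.
- A *gap* of a set $X$ is a segment with distinct ends that meets $X$ exactly in its ends.
- A segment is *cut* by a set of its points that contains its ends. The *pieces* are the gaps of that set.
- A segment *splits* into two segments if it is their union and they share exactly one point.
- $\rho$ *links* points $x$ and $y$ if some tent below $\rho$ lies above both.

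The length $|s|$ of a segment is the distance between its ends. For points $c-r$ and $c+r$, the description of tents gives
$$\rho_I\text{ links }c-r\text{ and }c+r\iff\rho(c)>r.\tag{1}$$

### 4.2. Comparing Lengths

Call a segment $s$ *$k$-short* if $|s|\le F_k(\min s)$. Subsegments of $k$-short segments are $k$-short.

**Lemma 2** *For each $k$ there is a formula $\mathrm{Eq}_k(s,s')$ such that, in $A(I)$ for every admissible $I$:*

*(a) $\mathrm{Eq}_k(s,s')$ implies $|s|=|s'|$;*

*(b) $\mathrm{Eq}_k(s,s')$ holds for any two $k$-short segments of equal length.*

**Proof.** Two linear orders of the points agree with adjacency, and each is definable from its first point. Given such an order and an element $\rho$, let $\ell(z)$ be the last point that $\rho$ links to $z$. Let $E(s,s')$ say that, for some such order and some $\rho$:

- $\ell$ sends the first end of $s$ to its last end, and does the same for $s'$;
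- on the segment joining the two first ends, $\ell$ is defined and preserves the successor relation.

Then $E(s,s')$ implies $|s|=|s'|$. Conversely, let $s=[x,x+2r]$ and $s'=[y,y+2r]$ be $0$-short, with $x\le y$. Let $\rho$ be the join of the tents of height $r+1$ with centers $x+r,\dots,y+r$. It belongs to $A(I)$, since $r+1\le F(x)$. For $x\le z\le y$ it gives $\ell(z)=z+2r$, so $E(s,s')$ holds. To cover odd lengths, let $\mathrm{Eq}_0$ say that $E$ holds either of the two segments or of the results of deleting an end from each.

Suppose $\mathrm{Eq}_k$ is given. Let $\mathrm{Rem}(w,m,q)$ say that $q$ is a proper subsegment of $m$, and that $w$ splits into a segment $\mathrm{Eq}_k$ to $q$ and a segment that can be cut into zero or more pieces all $\mathrm{Eq}_k$ to $m$. By (a), this implies that $|q|$ is the remainder of $|w|$ modulo $|m|$.

Let $\mathrm{Eq}_{k+1}(s,s')$ say that either $\mathrm{Eq}_k(s,s')$, or there is a segment $u$ such that:

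(i) for every subsegment $m\subseteq u$ of positive length, there is $q$ with $\mathrm{Rem}(s,m,q)$ and $\mathrm{Rem}(s',m,q)$;

(ii) for every subsegment $w$ of $s$ or $s'$ of positive length, there are $m\subseteq u$ and $q$ of positive length with $\mathrm{Rem}(w,m,q)$.

For (a), let $\Lambda=\operatorname{lcm}(1,\dots,|u|)$. By (i), $|s|\equiv|s'|\pmod\Lambda$. By (ii), neither segment has a subsegment of length $\Lambda$. So $|s|=|s'|$.

For (b), let $s,s'$ be $(k+1)$-short of length $n$, with $x=\min s\le\min s'$. Put $M=F_k(x)$. If $n\le M$, both are $k$-short. Otherwise take $u=[x,x+M]\subseteq s$. Nair [10] proves that $\operatorname{lcm}(1,\dots,M)\ge2^M$ for $M\ge9$. The inequality is strict because the left side is divisible by $3$. Hence $n\le2^M<\Lambda$.

Every segment of length at most $M$ beginning at or after $x$ is $k$-short. So, for the segments occurring in (i) and (ii), $\mathrm{Rem}$ holds whenever $q\subset m$ has the length of the correct remainder. This gives (i). It also gives (ii), since no positive number below $\Lambda$ is divisible by all of $1,\dots,M$. □

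Write $\mathrm{Next}_k(s,s')$ if deleting an end of $s'$ leaves a segment $\mathrm{Eq}_k$ to $s$. This implies $|s'|=|s|+1$, and the converse holds for $k$-short segments.

**Lemma 3** *For each $k$ and each r.e. relation $U\subseteq\omega^n$, there is a formula $[U]_k(s_1,\dots,s_n)$ such that, for admissible $I$:*

*(a) if $[U]_k(\bar s)$ holds in $A(I)$, then $U(|s_1|,\dots,|s_n|)$;*

*(b) if the $s_i$ are $k$-short segments of $A(I)$ and $U(|s_1|,\dots,|s_n|)$, then $[U]_k(\bar s)$ holds whenever $I$ is extended sufficiently far to the right.*

**Proof.** By the Davis–Putnam–Robinson–Matiyasevich theorem [9], every r.e. relation is the projection of the set of solutions in $\omega$ of a polynomial equation. Introduce variables for subterms, and eliminate products by $T(x+y)=T(x)+T(y)+xy$. Then $U$ is existentially defined by a conjunction of equations of the forms $x=1$, $x+y=z$ and $T(x)=y$.

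Represent the variables by segments and translate the equations as follows.

- $x=1$: the segment $x$ has exactly two points.
- $x+y=z$: $z$ splits into segments $\mathrm{Eq}_k$ to $x$ and to $y$.
- $T(x)=y$: both are single points, or $y$ can be cut so that, reading from one end, the first piece has length $1$, successive pieces satisfy $\mathrm{Next}_k$, and the last piece is $\mathrm{Eq}_k$ to $x$.

By Lemma 2, each translation implies its equation, and the converse holds for $k$-short segments. Since $F_k\to\infty$, any finitely many witnesses can be represented by $k$-short segments far enough to the right. □

### 4.3. Numerals and Frames

The elements $X\le^*1$ of $L_\beta$ are identified with recursive sets modulo finite differences. They are definable, as the elements at which "$X$ lies above a tent of height $2$" does not recur. A *numeral for $n$* is a set that agrees almost everywhere with an infinite arithmetic progression of difference $n+1$.

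**Lemma 4** *The numerals are definable in $L_\beta$. So are equality, addition and multiplication of the numbers they represent.*

**Proof.** Any fixed length is eventually $0$-short. So by Lemma 2, an infinite set $X$ is a numeral iff "$X$ has two gaps that are not $\mathrm{Eq}_0$" does not recur.

Given an r.e. relation $U$, let $U^+$ result from adding $1$ to every coordinate. By Lemma 3, numerals $X_1,\dots,X_n$ represent a tuple in $U$ iff "there are gaps $s_i$ of $X_i$ with $[U^+]_0(\bar s)$" recurs. Apply Lemma 1. □

It remains to connect indices with the paths they compute. A computation cannot be anchored at the argument $0$, which the order does not see. The sets
$$P_t=\{T(j)+t\mid j\in\omega\}\cap\omega\qquad(t\in\mathbb Z)$$
are used instead, and are called *frames*. They are pairwise distinct modulo finite differences. Their useful property is that the length of a gap tells where the gap lies.

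**Lemma 5** *Suppose $F_k(x)\ge x$ for almost all $x$. There are formulas $\mathrm{Frame}$ and $\mathrm{Code}$, depending only on $k$, such that in $L_\beta$:*

*(a) $\mathrm{Frame}$ defines $\{P_t\mid t\in\mathbb Z\}$;*

*(b) if $\phi_e$ is a proper path and $X$ is a numeral for $e$, then $\mathrm{Code}(P_t,X,\rho)$ iff $\rho=^*(\phi_e)^t$.*

**Proof.** (a) Let $\mathrm{Frame}(P)$ say that $P$ is an infinite set at which the following does not recur: "some three consecutive gaps of $P$ cannot be listed, from one end to the other, as $s,s',s''$ with $\mathrm{Next}_k(s,s')$ and $\mathrm{Next}_k(s',s'')$."

The gap of $P_t$ beginning at $T(j)+t$ has length $j+1$, and is $k$-short for large $j$. So $\mathrm{Frame}(P_t)$ holds.

Conversely, suppose $\mathrm{Frame}(P)$. Almost every three consecutive gaps then have lengths of the form $n,n+1,n+2$ or $n+2,n+1,n$. Successive triples share two gaps, so the direction is eventually constant. The lengths cannot decrease forever. Hence they eventually increase by one at each step, and $P=^*P_t$ for some $t$.

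(b) Call a pair of segments $(s,u)$ an *address* of a point $x$ if

- $s$ is a gap of $P$ that shares an end $p$ with a gap $s^+$ satisfying $\mathrm{Next}_k(s,s^+)$;
- $x\in s^+$, and $u$ is the segment with ends $p$ and $x$.

If $P=P_t$ and $\min I$ is large, then $s^+$ is to the right of $s$, and so
$$x=T(|s|)+|u|+t.\tag{2}$$
Every sufficiently large $x$ has an address consisting of $k$-short segments, provided the interior of $I$ contains the two relevant gaps. The left ends of these gaps tend to infinity with $x$.

Let $U_0$ be the set of tuples $(e+1,j,i,j',i')$ for which there are $c,r\in\omega$ with
$$T(j)+i=c-r,\qquad T(j')+i'=c+r,\qquad \phi_e(c)\!\downarrow\ \le r.$$
Define $U_1$ in the same way with $\phi_e(c)\!\downarrow\ >r$. Both are r.e.

Let $\mathrm{Error}(P,X,\rho)$ say that there are a gap $w$ of $X$ and points $x,x'$ with addresses $(s,u),(s',u')$ such that either

- $\rho$ links $x$ and $x'$, and $[U_0]_k(w,s,u,s',u')$; or
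- $\rho$ does not link $x$ and $x'$, and $[U_1]_k(w,s,u,s',u')$.

Let $\mathrm{Code}$ say that $\mathrm{Error}$ does not recur.

Suppose $\mathrm{Error}$ holds in $A(I)$ with $\min I$ large. By (2) and Lemma 3(a), the two points are $c+t-r$ and $c+t+r$, with $c,r$ as in the definition of $U_0$ or $U_1$. By (1), exactly one of $\rho(c+t)$ and $\phi_e(c)$ exceeds $r$. So $\rho$ and $(\phi_e)^t$ differ at a member of $I$. If $\mathrm{Error}$ recurs, they differ infinitely often.

Conversely, suppose $\rho(c+t)\ne\phi_e(c)$ for infinitely many $c$. For such a $c$, let $r$ be the smaller of the two values, so that exactly one of them exceeds $r$. Since $\phi_e$ is proper, $c-r\to\infty$. Hence the points $c+t\pm r$ and their addresses lie arbitrarily far to the right. Take an interval beginning just before the relevant gaps of $P_t$. Extend it far enough to contain all of them, a $k$-short gap of $X$, and the witnesses required by Lemma 3(b). Then $\mathrm{Error}$ holds there, so it recurs. □

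## 5. Order Type

The first lemma of this section gives the rigid side of the dichotomy, and the second gives the other side.

**Lemma 6** *Let each of $\beta,\beta'$ be a wide path or the constant $\infty$. Every isomorphism $\Phi:L_\beta\to L_{\beta'}$ is the restriction of a translation.*

**Proof.** If $\exp_k(\beta(y))\ge y$ for all $y\ge x$, then $F_k(x)\ge x$. So Lemma 5 applies to both lattices with a common $k$, and therefore with the same formulas. It follows that $\Phi(P_0)=P_t$ for some $t$.

By Lemma 4, $\Phi$ induces an automorphism of $(\omega,+,\times)$, which must be the identity. So $\Phi$ sends numerals for $e$ to numerals for $e$.

Let $\rho=\phi_e$ belong to $L_\beta$, and let $X$ be a numeral for $e$. Then $\mathrm{Code}(P_0,X,\rho)$ holds. Hence $\mathrm{Code}(P_t,\Phi(X),\Phi(\rho))$ holds, and $\Phi(\rho)=\rho^t$. □

The notation $L_\beta$ is now used for an arbitrary proper path $\beta$.

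**Lemma 7** *If $\beta$ is narrow and $\beta\ne^*0$, then $L_\beta$ has $2^{\aleph_0}$ automorphisms.*

**Proof.** For $a<a'$, let $B[a,a']$ be the finite structure whose elements are the restrictions to $[a,a']$ of paths below $\beta$. It carries the pointwise order, and one unary predicate for each possible pair of values at $a$ and $a'$. With $n=\beta(a)+\beta(a')$, there are at most $2^n$ such predicates.

Call two tuples $\equiv_0$-equivalent if they satisfy the same atomic formulas. Call them $\equiv_{r+1}$-equivalent if every one-element extension of either is $\equiv_r$-equivalent to a one-element extension of the other. These are the usual Ehrenfeucht–Fraïssé relations. They are uniformly decidable, and they become finer as $r$ grows. If $N_r(m)$ is the number of $\equiv_r$-classes of $m$-tuples, then
$$N_0(m)\le2^{nm+m^2},\qquad N_{r+1}(m)\le2^{N_r(m+1)}.$$
So for each $i$ there is $k$, independent of $a$ and $a'$, with $N_i(i+1)\le\exp_k(n)$.

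It is claimed that for all $a$ and $i$ there is $a'>a$ such that, for $B[a,a']$,
$$\operatorname{card}\{x\mid a<x<a',\ \beta(x)>0\}>N_i(i+1).\tag{3}$$

*Case 1.* Suppose $\beta$ has infinitely many zeros. As $a'$ runs through them, the right side of (3) stays bounded. The left side is unbounded, since $\beta\ne^*0$.

*Case 2.* Suppose $\beta$ has finitely many zeros. The left side is then at least $a'-d$ for a constant $d$. Choose $k'$ such that $\exp_{k'}(m)\ge\exp_k(\beta(a)+m)+d$ for all $m$. Since $\beta$ is narrow, some $a'>a$ has $\exp_{k'}(\beta(a'))<a'$. This $a'$ satisfies (3).

Condition (3) is decidable. So there is a recursive sequence $0=a_0<a_1<\cdots$ such that $B_i=B[a_i,a_{i+1}]$ satisfies (3) for $i$. For tuples from $L_\beta$, write $\bar\rho\approx\bar\sigma$ if there is $d$ such that their restrictions to $B_i$ are $\equiv_{i-d}$-equivalent for all $i\ge d$. This does not depend on representatives. It implies that $\bar\rho\mapsto\bar\sigma$ is a partial isomorphism.

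Suppose $\bar\rho\approx\bar\sigma$ with constant $d$, and let $\rho'\in L_\beta$. For each $i>d$, search $B_i$ for an element $\sigma'_i$ such that $(\bar\rho,\rho')\equiv_{i-d-1}(\bar\sigma,\sigma'_i)$ there. For $i\le d$, let $\sigma'_i$ be the restriction of $\rho'$. By the unary predicates, every $\sigma'_i$ agrees with $\rho'$ at $a_i$ and $a_{i+1}$. The $\sigma'_i$ therefore fit together into a recursive path $\sigma'\le\beta$, and $(\bar\rho,\rho')\approx(\bar\sigma,\sigma')$. The relation $\approx$ is symmetric and $L_\beta$ is countable. So by back-and-forth, $\bar\rho\mapsto\bar\sigma$ extends to an automorphism.

Now let $\bar\rho$ be any $m$-tuple. For $i\ge m$, (3) and the pigeonhole principle give distinct $x_i,y_i$ strictly between $a_i$ and $a_{i+1}$, at which $\beta$ is positive, with
$$(\bar\rho,\{x_i\})\equiv_i(\bar\rho,\{y_i\})\quad\text{in }B_i.$$
They can be found by search. The recursive sets $X=\{x_i\mid i\ge m\}$ and $Y=\{y_i\mid i\ge m\}$ are distinct elements of $L_\beta$, and $(\bar\rho,X)\approx(\bar\rho,Y)$. Thus every finite tuple is fixed by some nontrivial automorphism. A countable structure with this property has $2^{\aleph_0}$ automorphisms [8]. □

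Call a relation on $\mathbf S$ *arithmetical* if the tuples of indices of radii whose criteria satisfy it form an arithmetical set. The question of the Introduction can now be answered.

**Theorem 2**

1. *The automorphisms of $\mathbf S$ are exactly the translations, and they form a group isomorphic to $\mathbb Z$.*

2. *If $\beta$ is narrow and $\beta\ne^*0$, the cone of $S(\beta)$ has $2^{\aleph_0}$ automorphisms.*

3. *If $\beta$ is wide, the cone of $S(\beta)$ is rigid. A criterion has an isomorphic cone iff it is a translate of $S(\beta)$.*

4. *A relation on $\mathbf S$ is definable iff it is arithmetical and invariant under translation. In particular, the definable criteria are exactly $\top$ and the criteria of constant radius.*

5. *The theory of $\mathbf S$ is many-one equivalent to true arithmetic. So is the theory of the cone of $S(\beta)$, for every proper path $\beta$ tending to infinity.*

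**Proof.** (1) An automorphism fixes $\top$, so Corollary 1 and Lemma 6 show that it is a translation. Different translations differ on $P_0$.

(2) This is Lemma 7.

(3) By Lemma 6, an automorphism of $L_\beta$ is translation by some $t$. It fixes the greatest element, so $\beta^t=^*\beta$. If $t\ne0$, then $\beta$ is eventually periodic, which is impossible for a wide path. So the cone is rigid.

Any isomorphic cone is rigid and has more than one element. By (1) and (2), it is the cone of $S(\beta')$ for a wide $\beta'$. Lemma 6 then gives $\beta'=^*\beta^t$ for some $t$. Conversely, translates have isomorphic cones.

(4) A definable relation is invariant under automorphisms. It is arithmetical because inclusion is, by Theorem 1.

For the converse, $\top$ is definable, so it suffices to treat an invariant arithmetical relation $Q$ on $L$. By Lemma 4, one can say of numerals $\bar X$ that they represent indices of proper paths forming a tuple in $Q$. By Lemma 5 and invariance, $\bar\rho\in Q$ iff there are such numerals and a frame $P$ with $\mathrm{Code}(P,X_i,\rho_i)$ for all $i$. Finally, a path is invariant modulo $=^*$ under all translations iff it is eventually constant.

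(5) Lemma 4 reduces true arithmetic to each of these theories. Theorem 1 gives the reverse reductions. □

The last theorem shows that nothing like this holds for $\Delta=\{EX^\delta\mid\delta\in R\}$, where a prediction at $x$ must be within $\delta(x)$ of $f(x)$. By Theorem 1 of [3] and its proof, $EX^{\delta_1}\subseteq EX^{\delta_2}$ iff $\delta_1\le^*\delta_2$.

**Theorem 3** *$\Delta$ has a decidable theory and $2^{\aleph_0}$ automorphisms. In particular, it is not elementarily equivalent to $\mathbf S$.*

**Proof.** Every formula about $\bar\delta$ is effectively equivalent to a Boolean combination of statements $\exists^\infty x\,\theta(\bar\delta(x))$, where $\theta$ is a formula about $(\omega,\le)$. Only the existential step of the induction needs proof. After passing to disjunctive normal form, one must decide whether some $\gamma\in R$ satisfies
$$\forall^\infty x\,\theta_0(\bar\delta(x),\gamma(x))\ \wedge\ \bigwedge_{j=1}^n\exists^\infty x\,\theta_j(\bar\delta(x),\gamma(x)).$$
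A necessary condition is
$$\forall^\infty x\,\exists y\,\theta_0\ \wedge\ \bigwedge_{j=1}^n\exists^\infty x\,\exists y\,(\theta_0\wedge\theta_j).$$
It is also sufficient. Truth in $(\omega,\le)$ is decidable, so the $n$ infinite sets mentioned are recursive, and they have pairwise disjoint infinite recursive subsets. On the $j$th subset, let $\gamma(x)$ be the least witness for $\theta_0\wedge\theta_j$. Elsewhere let it be the least witness for $\theta_0$, or $0$ if there is none. Sentences about $\Delta$ thus reduce effectively to sentences about $(\omega,\le)$.

For the automorphisms, repeat the back-and-forth argument of Lemma 7, with $B_i=(\omega,\le)$ and with $\delta(i)$ as the restriction of $\delta$ to $B_i$. No end values need to be matched. The relations $\equiv_r$ are uniformly decidable and have finitely many classes on tuples of each length. Since $B_i$ is infinite, the pigeonhole step applies. □

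## 6. Conclusion

Smoothing without a threshold ties the predictions at neighboring arguments together, and the inclusion order records these ties completely. Up to translation, it determines every criterion and defines every arithmetical relation among criteria. The constant radii, singled out in [3] as the natural case, give exactly the nontrivial criteria that can be defined by learning power alone.

Below a fixed criterion, an effective radius tending to infinity, however slowly, already yields true arithmetic. Rigidity requires more, and it sets in exactly at the iterated logarithms. These results hold for every bound on mind changes and for two-valued targets. The larger orders obtained by also varying the threshold or allowing anomalies have not been considered.
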